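# The Round Complexity of Federated Learning in Cellular Networks with Correlated Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salehi and Hossain bound the error of federated learning over a cellular uplink by $O(1/K)$ after $K$ rounds. The channel enters their bound only through mean success probabilities. We determine, up to logarithmic factors, how far any algorithm and any scheduling policy can improve this rate on smooth and strongly convex problems. Interference may be correlated across resource blocks. The optimal error decays geometrically, and we give an explicit formula for its exponent in terms of the distributions of the conditional success probabilities. The lower bound covers randomized algorithms with adaptive scheduling and unlimited packet length. It is matched by a new multilevel accelerated algorithm that needs no channel statistics. Several levels are necessary: with $N$ devices, methods that combine one mini-batch size with full passes can be forced to lose a factor $N^{1/6}$. Finally, for equidistant devices, sharing the Poisson interferers across blocks changes the formula by at most a constant factor if and only if the path-loss exponent is at most 4.

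## I. Introduction

### A. Motivation

In the federated learning (FL) model of Salehi and Hossain [1], a base station (BS) shares $M$ resource blocks among $N$ devices. Device $k$ has weight $p_k$, receives $q_k$ blocks on average, and is decoded with probability $U_k$. Their error bound is of order $1/K$, with a constant governed by $\sum_k p_k/(q_kU_k)$. They derive a scheduling policy, and a comparison of rounds with retransmissions, from this upper bound.

A distinctive feature of their model is that the interferers stay fixed throughout an aggregation step. Each link therefore has a random conditional success probability, and $U_k$ is only its mean. If some interferers occupy several blocks, then many rounds deliver few packets and a few rounds deliver many. The bound in [1] does not register this effect, but the optimal rate does. The difficulty is to use both kinds of rounds efficiently.

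### B. Related Works

Let $\kappa$ be the condition number. With reliable links, FL is a finite-sum problem. For equal weights, $O(N+\sqrt{N\kappa})$ gradient queries reduce the error by a constant factor [2], [3], and this is essentially optimal [4]. Mini-batches, nonuniform smoothness and arbitrary sampling are treated in [2], [5], [6]. Arjevani and Shamir [7] bound the number of rounds from below when local computation is free. These works essentially settle the case of identical devices with independent losses, and we claim no novelty for that case.

For wireless FL, convergence under inter-cell interference is studied in [8], correlated failures in [9], [10], and the choice of retransmission counts in [11]. These papers analyze particular algorithms. We know of no earlier matching bounds on the linear rate under correlated losses.

We use several existing ideas. Our hard instance divides Nesterov's chain [12] among devices as in [7], with random assignments and flat regions as in [4]. Our algorithm combines the averaged anchors of Katyusha [2], nested gradient estimators from nonconvex optimization [13], and anchored proximal steps from variational inequalities [14]. The new step is to anchor both sequences of an accelerated method at every dyadic time scale. A gradient estimate from about $4^j$ devices can then be reused for $2^j$ iterations without losing acceleration. The law of a conditional success probability is known as the meta distribution [15].

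### C. Contributions and Organization

- We prove a lower bound on the number of rounds for arbitrary weights, unequal links and correlated interference (Theorem 1).
- We match it up to logarithmic factors with an algorithm that knows nothing about the channel (Theorem 2).
- We show that the effect of shared Poisson interference has a threshold at path-loss exponent 4 (Theorem 3).
- We prove that methods with a bounded number of batch sizes lose a polynomial factor (Theorem 4).

Section II gives the model and the algorithm. Section III states the main bounds, and Section IV develops their consequences. Section V concludes. All proofs are in the appendices.

**Table I. Main notation**

| Notation | Description |
|---|---|
| $N$, $M$ | Numbers of devices and resource blocks |
| $p_k$, $p_{\min}$ | Weight of the $k$-th nearest device, smallest weight |
| $P_k$, $U_k$ | Conditional success probability, its mean |
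| $u_k(y)$ | $\mathbb E\min\{1,yP_k\}$ |
| $K$, $\ell$ | Number of rounds, attempts per round |
| $K_0$ | The complexity measure defined in (4) |

## II. System Model, Assumptions, and Proposed FL Algorithm

### A. Network Model and Success Probability

Devices are indexed by their distances $r_1\le\dots\le r_N$ from the BS, and $M\le N$. The downlink is reliable. In each round the BS assigns every block to a device. A device may receive several blocks, as in Scheme II of [1].

**Assumption 1.** Each round has a random state $(P_1,\dots,P_N)$, drawn from a fixed law independently of the past, with
$$1\ge P_1\ge\dots\ge P_N\ge0,\qquad U_k=\mathbb EP_k>0 .$$
Given the state, blocks are decoded independently. A block assigned to device $k$ is decoded with probability $P_k$.

The state represents the part of the interference that is common to all blocks. The ordering holds because the SINR decreases with distance.

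Two cases come from the model of [1]. There the interferers are modeled by a Poisson process $\Phi_{\rm I}$ with radial intensity $\lambda_{\rm I}(\rho)=\lambda(1-e^{-12\lambda\pi\rho^2/5})$, following [16]. Let $\alpha>2$ be the path-loss exponent, $\theta$ the SINR threshold, and $\sigma^2$ the noise power. With Rayleigh fading and selection combining over $\ell$ attempts, the success probability given $\Phi_{\rm I}$ is
$$1-\Big(1-e^{-\theta\sigma^2r_k^\alpha}\prod_{x\in\Phi_{\rm I}}\frac1{1+\theta r_k^\alpha\|x\|^{-\alpha}}\Big)^{\ell}.\tag{1}$$

- **Independent interferers.** Each block has its own copy of $\Phi_{\rm I}$, so $P_k=U_k$ is the mean of (1). This is the case used in the appendices of [1].
- **Shared interferers.** One copy of $\Phi_{\rm I}$ affects all blocks in the round, so $P_k$ equals (1).

The two cases have the same $U_k$. To distinguish them, define
$$u_k(y)=\mathbb E\min\{1,yP_k\},\qquad y>0 .$$
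This function is nondecreasing, and
$$u_k(cy)\ge c\,u_k(y)\qquad(0<c\le1).\tag{2}$$

### B. Federated Learning

The BS minimizes $F(w)=\sum_kp_kF_k(w)$ over $\mathbb R^d$, where $\sum_kp_k=1$. Let $w^*$ be the minimizer and put $\Delta(w)=F(w)-F(w^*)$.

**Assumption 2.** Each $F_k$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$. Also $0<p_k\le1/2$ and $\Delta(0)\le1$.

An *algorithm* may be randomized, and every party may keep unlimited memory. A round has three steps.

1. The BS broadcasts any message and assigns the blocks.
2. Every device makes up to $E$ adaptive queries for the value and gradient of its own $F_k$.
3. Each block carries any message from its device. The message reaches the BS if the block is decoded.

Queries and the final output have norm at most $R$. The numbers $E$ and $R$ may be arbitrarily large but do not depend on $d$. This class allows both scheduling schemes of [1], local steps, momentum and control variates. Exact local gradients correspond to full local batches in [1].

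### C. Proposed Algorithm

**Sampling and aggregation.** Suppose device $k$ can compute a vector $\zeta_k$. For a real number $m\ge1$, the procedure $\mathrm{AGG}(m;\zeta_k)$ estimates $\sum_kp_k\zeta_k$ as follows.

1. Put each device in a set $\mathcal B$ independently with probability $\pi_k=\min\{1,mp_k\}$.
2. In each round, assign each block independently to a uniformly chosen member of $\mathcal B$ that has not yet been heard.
3. When all members have been heard, return $\sum_{k\in\mathcal B}(p_k/\pi_k)\zeta_k$.

**Parameters.** Set
$$J=\Big\lceil\tfrac12\log_2\min\{\kappa,1/p_{\min}\}\Big\rceil,\qquad S=\lceil16\sqrt\kappa\rceil,\qquad\tau=\frac1{\sqrt{2\kappa}} .$$
Let $\gamma_j=1/(J2^j)$ for $1\le j\le J$, and $\gamma_0=1-\sum_{j\ge1}\gamma_j$. Let $m_j=32J^24^j$ for $0\le j<J$, and $m_J=1/p_{\min}$.

**Anchors.** Let $a_j(t)=2^j\lfloor t/2^j\rfloor$. For a sequence $(y_s)$ define
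$$\bar y^j_t=2^{-j}\sum_{s=a_j(t)-2^j+1}^{a_j(t)}y_s,\qquad\hat y_t=\sum_{j=0}^J\gamma_j\bar y^j_t .\tag{3}$$
Thus $\bar y^0_t=y_t$, and $\bar y_t^j$ changes only when $2^j$ divides $t$. Define $\bar z^j_t$ and $\hat z_t$ in the same way.

**Algorithm 1 (one stage, with input $w$).** Set $y_s=z_s=w$ for $s\le0$. For $t=0,\dots,S-1$:

1. Put $x_t=\tau\hat z_t+(1-\tau)\hat y_t$. Put $v^0_t=x_t$, and $v^j_t=\bar y^j_t$ for $1\le j\le J$.
2. For each $j$ such that $2^j$ divides $t$, compute with a fresh sample
$$g^j_t=\begin{cases}\mathrm{AGG}\big(m_j;\nabla F_k(v^j_t)-\nabla F_k(v^{j+1}_t)\big),&j<J,\\ \mathrm{AGG}\big(m_J;\nabla F_k(v^J_t)\big),&j=J.\end{cases}$$
For every other $j$, keep $g^j_t=g^j_{t-1}$.
3. With $g_t=\sum_{j=0}^Jg^j_t$, put
$$z_{t+1}=\hat z_t-\frac{g_t}{2L\tau},\qquad y_{t+1}=\tau z_{t+1}+(1-\tau)\hat y_t .$$

Return $S^{-1}\sum_{s=1}^Sy_s$.

The first stage starts at $0$, and each later stage starts at the previous output. Devices need no memory, and each packet contains one vector. The BS stores $O(J)$ vectors and the list of devices it is waiting for.

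## III. Convergence Analysis

Let $n_k(m)=\sum_{j\ge k}\min\{1,mp_j\}$. This is the expected number of sampled devices among $k,\dots,N$. Define
$$K_0=\max\left\{\frac{1+\sqrt{\kappa/m}}{u_k\big(M/n_k(m)\big)}\;:\;1\le k\le N,\ \ 1\le m\le\frac1{p_{\min}},\ \ n_k(m)\ge1\right\}.\tag{4}$$
Informally, reducing the error by a constant factor requires $1+\sqrt{\kappa/m}$ successive samples of size $m$, for every $m$. The reciprocal of the denominator is the time needed to hear the distant members of one such sample.

### A. Lower Bound

Put $\Lambda=\ln\big(e+1/(\kappa p_{\min})\big)$. Note that $\Lambda<2$ when $\kappa\ge1/p_{\min}$.

**Theorem 1.** *Under Assumption 1, for every algorithm with $K\ge1$ rounds there is a problem satisfying Assumption 2 on which, with probability at least $1/4$, the output $\hat w$ satisfies*
$$\Delta(\hat w)\ge\frac2\kappa\exp\Big\{-\Lambda\Big(36+\frac{384K}{K_0}\Big)\Big\}.\tag{5}$$

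*Proof:* See Appendix A.

### B. Convergence Rate of the Proposed Algorithm

**Lemma 1.** *The output of $\mathrm{AGG}(m;\zeta_k)$ is unbiased, and its variance is at most $m^{-1}\sum_kp_k\|\zeta_k\|^2$. It is exact if $m\ge1/p_{\min}$. The expected number of rounds is at most*
$$\frac{36(1+\ln N)K_0}{1+\sqrt{\kappa/m}} .$$

*Proof:* See Appendix B.

**Theorem 2.** *Under Assumptions 1 and 2, the output of $s$ stages of Algorithm 1 satisfies $\mathbb E\Delta(\hat w)\le e^{-s}$. The expected number of rounds is at most $C\,sJ^2(1+\ln N)K_0$, where $C$ is an absolute constant.*

*Proof:* See Appendix C.

Let $K^*(\epsilon)$ be the least $K$ for which some $K$-round algorithm achieves $\Delta(\hat w)\le\epsilon$ with probability at least $0.9$ on every problem.

**Corollary 1.** *If $\ln(1/\epsilon)\ge2\ln\kappa+72\Lambda$, then, for an absolute constant $C'$,*
$$\frac{K_0}{768\Lambda}\ln\frac1\epsilon\;\le\;K^*(\epsilon)\;\le\;C'J^2(1+\ln N)\,K_0\ln\frac1\epsilon .$$

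*Proof:* The lower bound follows by rearranging (5). For the upper bound, run $\lceil\ln(20/\epsilon)\rceil$ stages, and output $0$ if the number of rounds would exceed 20 times the bound in Theorem 2. By Markov's inequality, each kind of failure has probability at most $1/20$. The iterates are bounded independently of $d$, because $\|\nabla F(0)\|^2\le2L$, the gradients are Lipschitz, and $p_k/\pi_k\le1$. ∎

For equal weights and $\kappa\ge N$, the two bounds differ by a factor $O(\log^3N)$, uniformly in $\kappa$, $M$ and the channel.

## IV. Further Analysis and Comparison

### A. Effects of Computation and Communication Steps

Write $U_k^{(\ell)}$ for the mean of (1), which is evaluated in [1, Lemma 1]. With shared interferers, $u_k(y)=yU_k^{(\ell)}$ for $y\le1$. For integers $y\ge1$,
$$(1-e^{-1})\,u_k(y)\le U_k^{(\ell y)}\le u_k(y).$$
Thus the retransmission curve computed in [1] determines $K_0$ up to a constant. However, it must be evaluated at up to $\ell M$ attempts, even though each block carries only $\ell$.

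A union bound over attempts shows that $\ell$ attempts multiply $P_k$ by at most $\ell$. Hence they divide $K_0$ by at most $\ell$. The preference in [1] for more rounds over repetitions within a round therefore remains valid for optimal algorithms, up to logarithmic factors.

The extra rounds need not involve extra computation. A stage calls AGG at most $2S+J+1=O(\sqrt\kappa)$ times, and all rounds within a call carry the same vectors. Since $K_0\ge\sqrt\kappa$ even for perfect links, Algorithm 1 nearly minimizes the number of distinct model broadcasts and the number of rounds simultaneously.

### B. Effect of Shared Interference

Suppose that $p_k=1/N$ and that all $P_k$ equal one variable $P$ with mean $U$. Then (4) becomes
$$K_0=\max_{1\le m\le N}\frac{1+\sqrt{\kappa/m}}{u(M/m)},\qquad u(y)=\mathbb E\min\{1,yP\}.\tag{6}$$
If $P=U$, this has the familiar order $\sqrt\kappa+(N+\sqrt{N\kappa})/(MU)$. If $P\in\{0,1\}$, the first term becomes $\sqrt\kappa/U$. For $M=N\le\kappa$ and $U=N^{-1/2}$, the two values differ by a factor of order $\sqrt N$. Consequently, no bound that depends only on mean success probabilities is tight.

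For the Poisson model, let $K_0^{\rm ind}$ and $K_0^{\rm sh}$ be the values of (6) with independent and shared interferers.

**Theorem 3.** *Let the weights be equal, let all devices be at distance $r$, and let $\ell=1$.*

*(a) If $2<\alpha\le4$, then $K_0^{\rm ind}\le K_0^{\rm sh}\le13K_0^{\rm ind}$ for all values of the other parameters.*

*(b) If $\alpha>4$, there is $c(\alpha)>0$ with the following property. Let $\sigma^2=0$, $M=N=\lceil U^{-2}\rceil$ and $\kappa\ge N$. As $\theta r^\alpha\to\infty$, we have $N\to\infty$, and eventually $K_0^{\rm sh}\ge N^{c(\alpha)}K_0^{\rm ind}$.*

*Proof:* See Appendix D.

By Corollary 1, part (b) is a polynomial separation between the optimal round complexities.

### C. Comparison with the Existing Works

In (6), let $M=N\le\kappa$, and let $NP\in[1,N]$ satisfy $\mathbb P(NP\ge x)=x^{-1/2}$ for $1\le x\le N$. Then $u(N/b)=(2\sqrt b-1)/b$, so $K_0=\Theta(\sqrt\kappa)$.

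On this channel, a round delivers on average at most $b\,u(N/b)\le2\sqrt b$ members of a given batch of $b$ devices. Collecting the batch therefore takes at least $\sqrt b/2$ rounds on average. By (B.1), $O(\sqrt b\log N)$ rounds suffice.

This motivates the *batch model*. It is the model of Section II-B, except that in each step the BS names $b$ devices, receives all their messages, and pays $\sqrt b$.

**Theorem 4.** *In the batch model, let $p_k=1/N$ and $\kappa\ge N\ge2$. Consider algorithms of total cost at most $K$ whose batch sizes lie in a fixed set of $h$ values. The conclusion of Theorem 1 holds with $K_0$ replaced by $N^{1/(4h)}\sqrt\kappa$. If one of the sizes is $N$, it holds with $N^{1/(4h-2)}\sqrt\kappa$. In contrast, a stage of Algorithm 1 has expected cost $O(\sqrt\kappa\log^2N)$.*

*Proof:* See Appendix E.

In particular, every method that uses one mini-batch size and full passes costs $\Omega(N^{1/6}\sqrt\kappa\log(1/\epsilon))$ for small $\epsilon$. This includes Katyusha [2] with any fixed batch size and epoch length. Approaching the optimum within polylogarithmic factors requires $\Omega(\log N/\log\log N)$ different batch sizes.

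## V. Conclusion

The $O(1/K)$ rate of [1] can be improved to a geometric rate with exponent $K/K_0$, and no further, up to logarithmic factors in the exponent. The optimum depends on the distribution of each conditional success probability, but one algorithm attains it without knowing these distributions. The logarithmic gap remains open. The lower bound uses high dimension and the ordering in Assumption 1, and the upper bound uses exact local gradients.

## Appendix A: Proof of Theorem 1

Fix a pair $(k,m)$ attaining (4), and write $n=n_k(m)\ge1$.

**Step 1: groups.** Give each device $j\ge k$ the size $\min\{1,mp_j\}$. Each device of size at least $1/4$ forms its own group. Pack the others greedily into groups of total size in $[1/4,1/2)$, leaving total size less than $1/4$ unused. Every group has size at most $1$ and weight at least $1/(4m)$. The number of groups is $g'\ge n-1/4\ge3n/4$.

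If $g'\ge2$, name the groups $D_0,\dots,D_g$, where $g=g'-1$. If $g'=1$, call the group $D_1$ and put $g=1$. Its weight is at most $1/2$, and we let $D_0$ consist of all other devices in the cell.

In both cases $D_0,\dots,D_g$ are disjoint, each has weight $p(D_i)\ge1/(4m)$, and $D_1,\dots,D_g\subseteq\{k,\dots,N\}$. Moreover $g\ge3n/8$. By (2),
$$u:=u_k(M/g)\le\tfrac83\,u_k(M/n).\tag{A.1}$$

**Step 2: the random problem.** Put
$$I=\lceil4uK\rceil,\qquad\beta=\frac{L-\mu}{8m},\qquad A=\sqrt{2/\beta},\qquad\phi(x)=\tfrac12(|x|-\delta)_+^2,$$
where $\delta>0$ is chosen below. Choose distinct coordinates $c_1,\dots,c_{2I}$ uniformly from $\{1,\dots,d\}$. Write $w[i]$ for coordinate $c_i$ of $w$, and set $w[0]=A$. For $1\le i\le2I$, *link $i$* is the function $\phi(w[i-1]-w[i])$.

The group $D_0$ holds every even link. Link $2i-1$ is held by $D_{\omega_i}$, where $\omega_1,\dots,\omega_I$ are independent and uniform on $\{1,\dots,g\}$. For a device $j$ in a group $D$, set
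$$F_j(w)=\frac\mu2\|w\|^2+\frac\beta{p(D)}\sum_{i\text{ held by }D}\phi(w[i-1]-w[i]).$$
For a device in no group, set $F_j(w)=\frac\mu2\|w\|^2$.

The links of one group use disjoint coordinates, so their sum is convex and $2$-smooth. Since $\beta/p(D)\le(L-\mu)/2$, every $F_j$ is $L$-smooth and $\mu$-strongly convex. Also
$$F(w)=\frac\mu2\|w\|^2+\beta\sum_{i=1}^{2I}\phi(w[i-1]-w[i]),$$
so $\Delta(0)\le F(0)\le1$.

Let $\xi\in(0,1)$ solve $\xi+\xi^{-1}-2=\mu/\beta$. For $\delta=0$, the optimality equations give
$$w^*[i]=A\,\frac{\xi^i+\xi^{4I+1-i}}{1+\xi^{4I+1}},\qquad\text{so}\qquad w^*[2I]\ge A\xi^{2I}.$$
Since $|\phi'(x)-x|\le\delta$, a positive $\delta$ moves the minimizer by at most $2\beta\delta\sqrt{2I}/\mu$. Fix $\delta$, independently of $d$, so that $w^*[2I]-\delta/2\ge A\xi^{2I}/2$. Strong convexity then gives
$$|\hat w[2I]|\le\delta/2\quad\Longrightarrow\quad\Delta(\hat w)\ge\frac{\mu}{4\beta}\xi^{4I}\ge\frac2\kappa\xi^{4I}.\tag{A.2}$$

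**Step 3: a truncated run.** Realize the channel with an independent uniform variable on $[0,1]$ for each round and block. A block assigned to device $j$ is decoded if its variable is at most $P_j$. Let $Z_t$ count the variables in round $t$ that are at most $P_k$. By the ordering in Assumption 1, at most $Z_t$ packets from $D_1\cup\dots\cup D_g$ are decoded in that round. The $Z_t$ are i.i.d., and Jensen's inequality gives
$$\mathbb E\min\{g,Z_t\}\le\mathbb E\min\{g,MP_k\}=gu.\tag{A.3}$$

Define a *truncated run* with a counter called the level, initially $0$. In a round that starts at level $i$, all oracle answers omit the links beyond $i+1$. If $i<2I$ and a packet from a holder of link $i+1$ is decoded, the level becomes $i+1$ at the end of the round. Otherwise it is unchanged. Where needed, extend the algorithm arbitrarily to inconsistent oracle answers and to rounds after $K$, respecting $E$ and $R$.

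**Step 4: the level rises slowly.** Let $\Theta_i$ be the number of rounds that start at level $2i-2$. Set $\Theta_i=\infty$ if that level is never reached. Condition on the coordinates, the algorithm's seed, $\omega_1,\dots,\omega_{i-1}$, and the channel up to the time this level is reached. Link $2i-1$ has not yet affected the run, so $\omega_i$ is still uniform.

Consider the continuation in which link $2i-1$ stays omitted. It does not depend on $\omega_i$. The BS behaves identically in this continuation and in the truncated run until it first hears a member of $D_{\omega_i}$. By (A.3), in $s$ rounds the continuation hears on average at most $sgu$ of the groups $D_1,\dots,D_g$. Hence
$$\mathbb P(\Theta_i\le s\mid\text{past})\le su\qquad(s\ge0).\tag{A.4}$$

The number of $i\le I$ with $\Theta_i>1/(2u)$ therefore dominates a $\mathrm{Bin}(I,1/2)$ variable. With probability at least $1/2$, this number is at least $I/2$, and then $\sum_i\Theta_i>I/(4u)\ge K$. Thus, with probability at least $1/2$, the level after round $K$ is below $2I$.

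**Step 5: the truncated run equals the true run.** For $1\le i\le2I$, let $\mathcal Q_i$ contain the following points from the first $K$ rounds of the truncated run:

- all queries in rounds that start at level at most $i-2$;
- all queries by devices not holding link $i$, in rounds that start at level $i-1$;
- the output, if $i=2I$ and the final level is below $2I$.

Fix the seed, the channel and all the $\omega$'s. Then $\mathcal Q_i$ is determined by $c_1,\dots,c_{i-1}$. Indeed, $c_i$ first enters the answers at level $i-1$, and only for holders of link $i$. The first decoded packet from a holder ends that level.

A point of norm at most $R$ has at most $4R^2/\delta^2$ coordinates of magnitude greater than $\delta/2$. The probability that $|w[i]|>\delta/2$ for some $i$ and some $w\in\mathcal Q_i$ is therefore at most
$$2I\,(NEK+1)\,\frac{4R^2}{\delta^2(d-2I)} .$$
Choose $d$ so that this is at most $1/4$, and suppose that the event does not occur.

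Consider a query $w$ whose answer omits a link $i$ held by the querying device. The level is at most $i-2$, and the device does not hold link $i-1$. So $w\in\mathcal Q_{i-1}\cap\mathcal Q_i$, and $|w[i-1]-w[i]|\le\delta$. The omitted link has value and gradient zero at $w$. By induction over the queries, the truncated and true runs coincide.

Together with Step 4, this shows that $|\hat w[2I]|\le\delta/2$ with probability at least $1/4$. By averaging, the same holds for some fixed problem.

**Step 6: the exponent.** Put $x=\sqrt{m/\kappa}$. Since $\kappa\ge2$,
$$\xi^{-1/2}-\xi^{1/2}=\sqrt{\mu/\beta}\le4x .$$
Hence $\ln(1/\xi)\le\min\{4x,\,2\ln(1+4x)\}$. The quantity $(1+1/x)\ln(1/\xi)$ is thus at most $8$ when $x\le1$, and at most $4\ln5+2\ln x^2$ when $x>1$. As $x^2\le1/(\kappa p_{\min})$, in both cases
$$\big(1+\sqrt{\kappa/m}\big)\ln(1/\xi)\le9\Lambda.\tag{A.5}$$
By (A.1), $u\ln(1/\xi)\le24\Lambda/K_0$. Therefore
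$$4I\ln(1/\xi)\le(16uK+4)\ln(1/\xi)\le\Lambda\,(384K/K_0+36).$$
Substituting in (A.2) proves (5). ∎

## Appendix B: Proof of Lemma 1

Unbiasedness and exactness are immediate. The variance is $\sum_kp_k^2(1/\pi_k-1)\|\zeta_k\|^2$, and each coefficient is at most $p_k/m$.

**Time for a given set.** Put $B_k=|\mathcal B\cap\{k,\dots,N\}|$ and
$$t(\mathcal B)=\max_{k\in\mathcal B}\frac1{u_k(M/B_k)},\qquad t(\emptyset)=0 .$$
Suppose that $b$ devices are still unheard, and that $k$ is the $i$-th largest index among them. Then $i\le B_k$. By (2), device $k$ is heard in the next round with probability
$$\mathbb E\big[1-(1-P_k/b)^M\big]\ge\tfrac12u_k(M/b)\ge\frac i{2b}\,u_k(M/i)\ge\frac i{2b\,t(\mathcal B)} .$$
Summing over $i$, the expected number of newly heard devices is at least $b/(4t(\mathcal B))$. The harmonic number $1+\frac12+\dots+\frac1b$ therefore decreases in expectation by at least $1/(4t(\mathcal B))$ per round. Summing these decreases gives
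$$\mathbb E[\text{rounds}\mid\mathcal B]\le4(1+\ln N)\,t(\mathcal B).\tag{B.1}$$

**Averaging over the set.** Write $n_k=n_k(m)=\mathbb EB_k$ and $T_m=K_0/(1+\sqrt{\kappa/m})$. It remains to show that $\mathbb Et(\mathcal B)\le9T_m$.

First suppose $n_k\ge1$. By (4), $1/u_k(M/n_k)\le T_m$. This also holds for $m>1/p_{\min}$, because $n_k(m)$ is constant in that range. For $k\in\mathcal B$, (2) gives
$$1/u_k(M/B_k)\le T_m\max\{1,B_k/n_k\}.$$
For $i\ge0$, let $k_i$ be the smallest index with $2^i\le n_k<2^{i+1}$, if there is one. Every index in this range satisfies
$$\max\{1,B_k/n_k\}\le2+2^{-i}|B_{k_i}-n_{k_i}| .$$
Since $\operatorname{Var}B_{k_i}\le2^{i+1}$, these indices contribute at most
$$T_m\Big(2+\sum_{i\ge0}2^{(1-i)/2}\Big)<7T_m$$
to $\mathbb Et(\mathcal B)$.

Now suppose $n_k<1$. Then $n_k=m\sum_{j\ge k}p_j$. The number $m'=m/n_k$ lies in $[1,1/p_{\min}]$ and satisfies $n_k(m')=1$. So (4) gives
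$$\frac1{u_k(M)}\le\frac{K_0}{1+\sqrt{\kappa n_k/m}}\le\frac{T_m}{\sqrt{n_k}} .$$
For $k\in\mathcal B$, using (2) and $n_j\le n_k$ for $j\ge k$,
$$\frac1{u_k(M/B_k)}\le\frac{T_mB_k}{\sqrt{n_k}}\le T_m\sum_{j\in\mathcal B:\,n_j<1}n_j^{-1/2}.$$
With $n_{N+1}=0$, the last sum has expectation
$$\sum_{j:\,n_j<1}(n_j-n_{j+1})\,n_j^{-1/2}\le\int_0^1x^{-1/2}\,dx=2 .$$
Thus $\mathbb Et(\mathcal B)\le9T_m$, and (B.1) completes the proof. ∎

## Appendix C: Proof of Theorem 2

We analyze one stage with input $w$. The parameters satisfy
$$\tau\le\tfrac12,\qquad\gamma_0\ge\gamma_1\ge\dots\ge\gamma_J,\qquad\sum_j2^j\gamma_j\le2,\qquad m_j=8/\gamma_{j+1}^2\quad(j<J).$$

**Estimation errors.** For $j<J$, put
$$e^j_t=g^j_t-\big(\nabla F(v^j_t)-\nabla F(v^{j+1}_t)\big).$$
The top level is exact, so $g_t=\nabla F(x_t)+\sum_{j<J}e^j_t$.

The sample defining $g^j_t$ is drawn in iteration $a_j(t)$. The points $v^j_t$, $v^{j+1}_t$ and $\bar z^j_t$ are determined before that draw, and they do not change between that iteration and iteration $t$. Lemma 1 gives
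$$\mathbb E\langle e^j_t,\bar z^j_t-w^*\rangle=0,\qquad\mathbb E\|e^j_t\|^2\le\frac1{m_j}\,\mathbb E\sum_kp_k\|\nabla F_k(v^j_t)-\nabla F_k(v^{j+1}_t)\|^2.\tag{C.1}$$

Define
$$D^j_t=F(\bar y^j_t)-F(x_t)-\langle\nabla F(x_t),\bar y^j_t-x_t\rangle\ge0 .$$
A convex $L$-smooth function $f$ satisfies [12, Theorem 2.1.5]
$$\|\nabla f(y)-\nabla f(x)\|^2\le2L\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big).$$
Hence $\sum_kp_k\|\nabla F_k(v^j_t)-\nabla F_k(x_t)\|^2\le2LD^j_t$ for every $j$, the left side being zero for $j=0$. This holds on every sample path, so (C.1) yields
$$\mathbb E\|e^j_t\|^2\le\frac{4L}{m_j}\,\mathbb E\big[D^j_t+D^{j+1}_t\big].$$
Consequently,
$$\sum_{j<J}\frac{\mathbb E\|e^j_t\|^2}{2L\gamma_j}\le\sum_{j<J}\frac{\gamma_{j+1}^2}{4\gamma_j}\,\mathbb E\big[D^j_t+D^{j+1}_t\big]\le\frac12\sum_{j=0}^J\gamma_j\,\mathbb ED^j_t.\tag{C.2}$$

**One iteration.** We have $y_{t+1}-x_t=\tau(z_{t+1}-\hat z_t)$. Apply smoothness at $x_t$, and expand the linearization of $F$ at $x_t$ along
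$$y_{t+1}=\tau z_{t+1}+(1-\tau)\sum_j\gamma_j\bar y^j_t .$$
The linearization is at most $F(w^*)$ at $w^*$, and it equals $F(\bar y^j_t)-D^j_t$ at $\bar y^j_t$. Using also the convexity of the squared norm, we obtain
$$\begin{aligned}\Delta(y_{t+1})\le{}&\tau\langle\nabla F(x_t),z_{t+1}-w^*\rangle+(1-\tau)\sum_j\gamma_j\big(\Delta(\bar y^j_t)-D^j_t\big)\\&+\frac{L\tau^2}2\sum_j\gamma_j\|z_{t+1}-\bar z^j_t\|^2.\end{aligned}\tag{C.3}$$
Since $g_t=2L\tau\sum_j\gamma_j(\bar z^j_t-z_{t+1})$,
$$\tau\langle g_t,z_{t+1}-w^*\rangle=L\tau^2\sum_j\gamma_j\Big(\|\bar z^j_t-w^*\|^2-\|z_{t+1}-w^*\|^2-\|z_{t+1}-\bar z^j_t\|^2\Big).\tag{C.4}$$
By (C.1) and Young's inequality,
$$\begin{aligned}-\tau\,\mathbb E\langle e^j_t,z_{t+1}-w^*\rangle&=-\tau\,\mathbb E\langle e^j_t,z_{t+1}-\bar z^j_t\rangle\\&\le\frac{L\tau^2\gamma_j}2\,\mathbb E\|z_{t+1}-\bar z^j_t\|^2+\frac{\mathbb E\|e^j_t\|^2}{2L\gamma_j}.\end{aligned}\tag{C.5}$$

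Substitute $\nabla F(x_t)=g_t-\sum_{j<J}e^j_t$ in (C.3), and use (C.4) and (C.5). Each term $\|z_{t+1}-\bar z^j_t\|^2$ has a nonpositive total coefficient. By (C.2) and $1-\tau\ge1/2$, the terms $D^j_t$ absorb the variances. Thus
$$\mathbb E\big[\Delta(y_{t+1})+L\tau^2\|z_{t+1}-w^*\|^2\big]\le\sum_j\gamma_j\,\mathbb E\big[(1-\tau)\Delta(\bar y^j_t)+L\tau^2\|\bar z^j_t-w^*\|^2\big].\tag{C.6}$$

**Summation.** Each block average in (3) is used for at most $2^j$ iterations. For any nonnegative convex function $f$, it follows that
$$\sum_{t=0}^{S-1}f(\bar y^j_t)\le2^jf(w)+\sum_{s=1}^Sf(y_s),$$
and likewise for $z$. Sum (C.6) over $t$. The terms $\|z_s-w^*\|^2$ with $s\ge1$ cancel, leaving
$$\tau\sum_{s=1}^S\mathbb E\Delta(y_s)\le2\Delta(w)+2L\tau^2\|w-w^*\|^2\le(2+4\kappa\tau^2)\Delta(w)=4\Delta(w).$$
By convexity, the output has expected error at most
$$\frac{4\Delta(w)}{\tau S}\le\frac{\sqrt2}4\,\Delta(w)\le\frac{\Delta(w)}e .$$
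Iterating over the stages proves the error bound.

**Number of rounds.** Level $j$ is refreshed $\lceil S/2^j\rceil\le1+17\sqrt\kappa\,2^{-j}$ times per stage. For $j<J$, this is at most $97J(1+\sqrt{\kappa/m_j})$. For $j=J$, it is at most $18(1+\sqrt{\kappa/m_J})$, because $4^J\ge\min\{\kappa,m_J\}$. By Lemma 1, a stage takes at most $36(97J^2+18)(1+\ln N)K_0$ rounds in expectation. ∎

## Appendix D: Proof of Theorem 3

Put $X=-\ln P$ and $G(\rho)=\theta r^\alpha\rho^{-\alpha}$. Campbell's formula and the Poisson generating functional give
$$\mathbb EX=\theta\sigma^2r^\alpha+2\pi\int_0^\infty\ln(1+G)\,\lambda_{\rm I}(\rho)\rho\,d\rho,$$
$$-\ln\mathbb EP^b=b\theta\sigma^2r^\alpha+2\pi\int_0^\infty\big(1-(1+G)^{-b}\big)\lambda_{\rm I}(\rho)\rho\,d\rho\qquad(b>0).\tag{D.1}$$
Let $W(\rho)=\int_0^\rho\lambda_{\rm I}(x)x\,dx$. Since $\lambda_{\rm I}$ is nondecreasing, $W(\rho)\le\lambda_{\rm I}(\rho)\rho^2/2$. Integration by parts gives
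$$\int_0^\infty\ln(1+G)\,dW=\int_0^\infty\frac{\alpha G}{1+G}\,\frac{W(\rho)}\rho\,d\rho\le\frac\alpha2\int_0^\infty\frac G{1+G}\,\lambda_{\rm I}(\rho)\rho\,d\rho,\tag{D.2}$$
with equality for a constant intensity. Hence $\mathbb EX\le\frac\alpha2\ln(1/U)$.

**Part (a).** Jensen's inequality gives $K_0^{\rm ind}\le K_0^{\rm sh}$. For the other direction we first prove
$$u(y)\ge\tfrac1{13}\min\{1,U\sqrt y\}\qquad(y\ge1).\tag{D.3}$$
The case $y=1$ is clear. By monotonicity, it suffices to take $y=U^{-2s}$ with $0<s\le1$.

Split the Poisson process by independent thinning in proportions $s$ and $1-s$, and split the noise term in the same proportions. This writes $X=X'+X''$ with independent nonnegative summands satisfying
$$\mathbb EX'=s\,\mathbb EX\le\ln y,\qquad\mathbb Ee^{-X''}=U^{1-s}=U\sqrt y .$$
The inequality uses $\alpha\le4$.

Feige's theorem [17] states that a sum $Y$ of independent nonnegative variables, each of mean at most $1$, satisfies $\mathbb P(Y<\mathbb EY+1)\ge1/13$. By further thinning, $X'$ is a sum of $i$ i.i.d. nonnegative variables for every integer $i\ge1$. After rescaling, the theorem gives
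$$\mathbb P\big(X'<(1+1/i)\,\mathbb EX'\big)\ge1/13 .$$
Letting $i\to\infty$ yields $\mathbb P(X'\le\ln y)\ge1/13$. On this event, $\min\{1,yP\}\ge e^{-X''}$. Independence now proves (D.3).

For $m\ge M$, the terms in (6) agree for the two channels. For $m\le M$, (D.3) gives
$$\frac{1+\sqrt{\kappa/m}}{u(M/m)}\le13\max\Big\{1+\sqrt\kappa,\ \frac{1+\sqrt{\kappa/M}}U\Big\}\le13K_0^{\rm ind}.$$
The last inequality uses the terms $m=1$ and $m=M$ of $K_0^{\rm ind}$.

**Part (b).** Substitute $\rho=(\theta r^\alpha)^{1/\alpha}x$ in (D.1). As $\theta r^\alpha\to\infty$, dominated convergence gives $U\to0$ and
$$\frac{\ln\mathbb EP^b}{\ln U}\longrightarrow\psi(b):=\frac{\int_0^\infty\big(1-(1+x^{-\alpha})^{-b}\big)x\,dx}{\int_0^\infty\big(1-(1+x^{-\alpha})^{-1}\big)x\,dx}.$$
This is the moment exponent for a homogeneous Poisson field [15]. By monotone convergence and the equality case of (D.2), $\psi(b)/b\to\alpha/2>2$ as $b\downarrow0$. Fix $b\in(0,1)$ with $\psi(b)>2b$. Since $\min\{1,x\}\le x^b$,
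$$K_0^{\rm sh}\ge\frac{\sqrt\kappa}{u(N)}\ge\frac{\sqrt\kappa}{N^b\,\mathbb EP^b}=\sqrt\kappa\,N^{\psi(b)/2-b+o(1)}.$$
On the other hand, $\kappa\ge N\ge U^{-2}$ gives $K_0^{\rm ind}\le2\sqrt\kappa$. Any $c(\alpha)$ in $(0,\psi(b)/2-b)$ therefore works. ∎

## Appendix E: Proof of Theorem 4

Let the sizes be $b_1,\dots,b_h$. Put $\nu=1/(2h)$ in general, and $\nu=1/(2h-1)$ if one size equals $N$. The open intervals of radius $\nu\ln N$ around the points $\ln b_i$ are too short to cover $[0,\ln N]$. Hence some $m\in[1,N]$ satisfies
$$\min\{b_i/m,\ m/b_i\}\le N^{-\nu}\qquad\text{for all }i.$$

Apply Appendix A with $k=1$ and this $m$, so that $n=m$ and $g\ge3m/8$. Replace rounds by steps, let $\Theta_i$ be the total cost of the steps that start at level $2i-2$, and replace $u$ by
$$u=\max_i\frac{\min\{1,b_i/g\}}{\sqrt{b_i}}\le\frac83\,m^{-1/2}N^{-\nu/2}.$$
A step of cost $\sqrt b$ hears at most $\min\{g,b\}\le gu\sqrt b$ of the groups $D_1,\dots,D_g$. Steps of total cost at most $s$ therefore hear at most $sgu$ of them, which proves (A.4) in this model.

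There are at most $K$ steps, so Step 5 is unchanged. By (A.5),
$$u\ln(1/\xi)\le\frac{24\Lambda}{N^{\nu/2}\sqrt\kappa}.$$
Step 6 now gives (5) with $N^{\nu/2}\sqrt\kappa$ in place of $K_0$.

For Algorithm 1, Jensen's inequality bounds the expected cost of a call at level $j$ by $\sqrt{m_j}$. Since $\sqrt N\le2^J\le S$, the expected cost of a stage is at most
$$\sum_{j=0}^J\frac{2S}{2^j}\sqrt{m_j}=O(J^2\sqrt\kappa)=O(\sqrt\kappa\log^2N).\qquad∎$$

## References

[1] M. Salehi and E. Hossain, "Federated learning in unreliable and resource-constrained cellular wireless networks," arXiv:2012.05137, 2020.

[2] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *J. Mach. Learn. Res.*, vol. 18, 2018.

[3] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Math. Program.*, vol. 171, 2018.

[4] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NIPS*, 2016.

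[5] X. Qian, Z. Qu, and P. Richtárik, "L-SVRG and L-Katyusha with arbitrary sampling," *J. Mach. Learn. Res.*, vol. 22, 2021.

[6] Y. Jin, A. Sidford, and K. Tian, "Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods," in *Proc. COLT*, 2022.

[7] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NIPS*, 2015.

[8] Z. Lin, X. Li, V. K. N. Lau, Y. Gong, and K. Huang, "Deploying federated learning in large-scale cellular networks: Spatial convergence analysis," arXiv:2103.06056, 2021.

[9] A. Rodio, F. Faticanti, O. Marfoq, G. Neglia, and E. Leonardi, "Federated learning under heterogeneous and correlated client availability," in *Proc. IEEE INFOCOM*, 2023.

[10] S. Behfar and R. Mortier, "Robust synchronisation for federated learning in the face of correlated device failure," arXiv:2604.16090, 2026.

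[11] C. Wang, X. Zhang, Z. Wei, L. Zhao, Z. Yang, and Z. Feng, "Joint optimization for federated learning and transmission over unreliable wireless networks with heterogeneous data," arXiv:2609.14246, 2026.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," in *Proc. NeurIPS*, 2018.

[14] A. Alacaoglu and Y. Malitsky, "Stochastic variance reduction for variational inequality methods," in *Proc. COLT*, 2022.

[15] M. Haenggi, "The meta distribution of the SIR in Poisson bipolar and cellular networks," arXiv:1506.01644, 2015.

[16] Y. Wang, M. Haenggi, and Z. Tan, "The meta distribution of the SIR for cellular networks with power control," arXiv:1702.01864, 2017.

[17] U. Feige, "On sums of independent random variables with unbounded variance and estimating the average degree in a graph," *SIAM J. Comput.*, vol. 35, no. 4, 2006.
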